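# Limits of Branching and Pruning for Maximum Defective Clique Search

Claude

*Autonomous unpublished manuscript*

A $k$-defective clique is a set of vertices with at most $k$ missing edges. Dai, Li, Cui and Wang find a maximum one in $O(m\gamma_k^n)$ time, where $\gamma_k<2$ tends to 2 as $k$ grows. We show that better branching orders and better upper bounds cannot prevent this. We consider searches that branch on vertices in any way, use the reduction and pivoting rules of Dai et al., and prune by an *arbitrary* sound polynomial-time test. Unless NP = coNP, for every $\alpha>0$ there is a constant $c$ such that every such search needs $2^{(1-\alpha)n}$ steps on infinitely many inputs with $k\le cn$. For each fixed $c$, a base below 2 is attainable. Under this assumption, linear $k$ is therefore the threshold for these searches. For color-based bounds we also give an unconditional lower bound of $2^{n-O(n\log d/d)}$, where $d=2+k/n$, on explicit inputs with $k$ up to order $n^{3/2}$. A polynomial-space algorithm that uses single-vertex exchanges matches it up to the hidden constant.

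**Keywords:** $k$-defective clique, branch-and-bound, lower bounds

## 1 Introduction

Defective cliques were introduced to predict missing interactions in protein networks [20]. Most exact algorithms for finding a maximum one use branch-and-bound. Chen et al. [3] obtained a base below 2 for each $k$, and Chang [1, 2] lowered it. The MDC algorithm of Dai et al. [5] lowered it again, using new reduction rules and a pivoting rule that branches on edges. The BBRes algorithm of Yang et al. [19] improves on MDC by solving some sub-instances directly in polynomial time.

The bases of MDC and BBRes are both $2-\Theta(2^{-k})$. Luo et al. [13] obtain the base 1.2, but pay a factor $n^{O(k)}$. This leaves open whether a stronger upper bound, or a larger class of directly solvable sub-instances, could give one base below 2 for all $k$. A hard example for a particular bound does not answer this question, because another bound may solve that example at the root.

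**Contribution.** We answer the question for all polynomial-time bounds at once, within the model of Sec. 2. Table 1 summarizes the results.

*A lower bound for every pruning test.* Unless NP = coNP, no sound polynomial-time test keeps the base away from 2 (Theorem 3.1). The branching may be chosen with unlimited computation, and the optimum may be known in advance. The test may check any polynomial-size proof, such as a semidefinite dual solution or a cutting-plane derivation. The assumption NP ≠ coNP is also necessary.

*An unconditional lower bound.* We give explicit inputs that are hard for bounds built from any fixed number of colorings (Theorem 4.1). This applies to MDC itself. The graphs come from a construction of Hastings [11].

*Matching upper bounds.* On arbitrary graphs, we improve the saving in the exponent from $\Theta(n/2^k)$ to $\Omega(n\log d/d)$, using polynomial space (Theorem 5.1). This matches Theorem 4.1 and locates the threshold at linear $k$ (Corollary 5.2).

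Table 1. Summary of bounds, where $d=2+k/n$ and polynomial factors independent of $k$ are omitted

| Result | Setting | Bound |
|---|---|---|
| MDC [5], BBRes [19] | all $k$ | at most $2^{n-\Theta(n/2^k)}$ |
| DnBk [13] | fixed $k$ | at most $n^{O(k)}1.2^n$ |
| Theorem 3.1 | any pruning test, $k\le c(\alpha)n$, NP ≠ coNP | more than $2^{(1-\alpha)n}$ |
| Theorem 4.1 | color bounds, explicit inputs with $k=O(n^{3/2})$ | at least $2^{n-O(n\log d/d)}$ |
| Theorem 5.1 | all $k$, with exchanges | at most $2^{n-\Omega(n\log d/d)}$ |

## 2 Problem Definition

Let $G=(V,E)$ have $n$ vertices. For $T\subseteq V$, let $\overline d(T)$ be the number of missing edges in $T$. Let $\overline d_v(T)$ be the number of non-neighbors of $v$ in $T$, where a vertex is not its own non-neighbor. Logarithms are binary.

The set $T$ is a *$k$-defective clique* if $\overline d(T)\le k$, and $\kappa$ is the largest size of such a set. A *best solution* is a $k$-defective clique of size $\kappa$ with as few missing edges as possible. An *instance* is a pair $(S,C)$ of disjoint vertex sets. It *contains* $T$ if $S\subseteq T\subseteq S\cup C$.

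**Definition 1 (Pruning test).** A pruning test is a polynomial-time algorithm that receives $(G,k,S,C,t)$ and a hint of polynomial length. It must be sound: it never accepts if $(S,C)$ contains a best solution with more than $t$ vertices. It *closes* $(S,C)$ if it accepts for some hint and some $t\le\kappa$.

Every polynomial-time upper bound gives a pruning test. So does every polynomial-time solver for a special class of instances, such as the one in BBRes. The definition also allows any checkable argument that the sets in an instance can all be strictly improved.

The rules of MDC need separate treatment, because they may discard a solution in favor of an equally good one.

**Definition 2 (Anchored set).** A set $T$ is anchored if, for every $v\notin T$, the non-neighbors of $v$ in $T$ induce a nonempty subgraph of $G$ with minimum degree at least 2.

**Lemma 1.** *Suppose that an instance is branched by Lemmas 1–3 of [5], or by the pivoting step in lines 15–29 of Algorithm 1 of [5]. Then every anchored $k$-defective clique in the instance lies in one of its children.*

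*Proof.* Let $T$ be a $k$-defective clique in the instance that lies in no child. Each rule selects a vertex $v\in C$ and keeps all $k$-defective cliques containing it, so $v\notin T$. Let $N$ be the set of non-neighbors of $v$ in $T$. For the reduction rules, $|N|\le2$, so $T$ is not anchored.

A pivot $v$ has at most one non-neighbor in $S$. The pivot and its non-neighbors in $C$ are split into sets $P_1\ni v$ and $P_2$. All solutions meeting $P_1$ are kept, so $T$ avoids $P_1$. If it also avoids $P_2$, then $|N|\le1$. Otherwise let $u$ be the first vertex of $T\cap P_2$ to be processed. The rule would keep $T$ if $u$ had a neighbor in $T\cap P_2$. Hence $u$ has at most one neighbor in $N$, and $T$ is not anchored. □

**Definition 3 (Certificate).** A certificate for $(G,k)$ is a family of closed instances that together contain every anchored $k$-defective clique. Its *size* is the number of instances.

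Consider any algorithm that combines exhaustive branching on vertices, the rules in Lemma 1, and a pruning test. Record each instance that it prunes or solves directly. Deleting a candidate $u$ because of a bound counts as pruning $(S\cup\{u\},C\setminus\{u\})$. By Lemma 1, the recorded instances form a certificate. A lower bound on certificate size is therefore a lower bound on running time.

**Problem definition.** We ask how small certificates can be in the worst case, as a function of $n$ and $k$. The model does not include memoization, separate treatment of components, or tie-breaking rules that discard anchored sets.

## 3 A Lower Bound for Every Pruning Test

**Theorem 3.1.** *For every $\alpha\in(0,1)$ there is a constant $c$ with the following property. If NP ≠ coNP, then for every pruning test there are infinitely many inputs $(G,k)$ with $k\le cn$ on which every certificate has size greater than $2^{(1-\alpha)n}$.*

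We build graphs with almost $2^n$ anchored solutions of equal size. A small certificate must put many of them in one closed instance, which then has many unused candidates. The construction ensures that closing *any* such instance proves that a given graph is not 3-colorable.

### 3.1 Graphs from Line Systems

A *line system* on a set $P$ of points is a family of nonempty subsets, called lines, such that any two points lie on at most one line. Two points on a common line are *collinear*. The *load* of a point is the sum of the sizes of its lines. The system is *$(\eta,\Delta)$-balanced* if every load is at most $\Delta$, the average load is at least $(1-\eta)\Delta$, and
$$\sum_L\log(|L|+1)\le\eta^2|P|.$$

Fix $x\subseteq P$ and an integer $\lambda\ge1$. Put $y_L=|x\cap L|$ and $\lambda_p=\sum_{L\ni p}y_L$.

**Definition 4 (Padded graph).** A padded graph for $(x,\lambda)$ has vertex set $P\cup Z$, where $Z$ is a set of new vertices. Its missing edges are the collinear pairs and some pairs between $P$ and $Z$. Each point $p$ has exactly $\lambda-\lambda_p$ non-neighbors in $Z$. Each vertex of $Z$ has fewer than $\lambda$ non-neighbors.

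Write $T_0=x\cup Z$ and $z_L(T)=|T\cap L|-y_L$.

**Lemma 2.** *Every vertex set $T$ of a padded graph satisfies*
$$\overline d(T)\ge\overline d(T_0)+\lambda(|T|-|T_0|).$$
*Equality holds if and only if $Z\subseteq T$ and $z_L(T)\in\{0,1\}$ for every line $L$.*

*Proof.* Counting missing edges gives
$$\overline d(T)=\sum_L\binom{y_L+z_L}{2}+\sum_{p\in T\cap P}(\lambda-\lambda_p)-\sum_{u\in Z\setminus T}\overline d_u(T).$$
We have $\binom{y+z}{2}=\binom y2+yz+z(z-1)/2$ and $\sum_{p\in T\cap P}\lambda_p=\sum_Ly_L(y_L+z_L)$. Thus the terms $y_Lz_L$ cancel. Since $|T\cap P|=|T|-|Z|+|Z\setminus T|$, we obtain
$$\overline d(T)=c_0+\lambda|T|+\sum_L\frac{z_L(z_L-1)}2+\sum_{u\in Z\setminus T}\bigl(\lambda-\overline d_u(T)\bigr),$$
where $c_0$ does not depend on $T$. Each term of the first sum is nonnegative, and vanishes exactly when $z_L\in\{0,1\}$. Each term of the second sum is positive. Both sums vanish for $T_0$. □

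**Lemma 3.** *Fix $\eta\in(0,1/10)$ and $\Delta\ge8/\eta$. Every $(\eta,\Delta)$-balanced system on a sufficiently large number $n_0$ of points has a padded graph with $\lambda\le\Delta$ and $|Z|\le6\eta n_0$ such that*
$$\mathcal F=\{T\supseteq Z:\ z_L(T)=0\text{ for all }L\}$$
*has at least $2^{(1-\eta)n_0}$ members, all anchored.*

*Proof.* Choose $x\subseteq P$ uniformly. The events $|x\cap L|\le|L|/2$ are decreasing, and each has probability at least $1/2$. There are at most $\eta^2n_0$ lines. By Harris's inequality, all these events hold with probability at least $2^{-\eta^2n_0}$. By Hoeffding's inequality, $|x|<(1/2-\eta)n_0$ has probability at most $e^{-2\eta^2n_0}$.

So at least $2^{n_0-\eta^2n_0-1}$ sets $x$ satisfy all the line conditions and have size at least $(1/2-\eta)n_0$. There are at most $2^{\eta^2n_0}$ vectors $(y_L)$. Fix such an $x$ whose vector is the most frequent. This gives the bound on $|\mathcal F|$.

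Put $\lambda=\lceil\Delta/2\rceil+3$, and call $\lambda-\lambda_p$ the *demand* of $p$. Each demand is at least 3, because $\lambda_p\le\Delta/2$. Also,
$$\sum_p\lambda_p=\sum_L|L|y_L=\sum_{p\in x}\operatorname{load}(p)\ge\Delta|x|-\eta\Delta n_0\ge(1/2-2\eta)\Delta n_0.$$
Hence the total demand is at most $(4+2\eta\Delta)n_0$.

Split the points greedily into at most $\Delta+1$ classes, each without collinear pairs. For a class of total demand $D$, arrange $\lambda+\lceil D/(\lambda-1)\rceil$ new vertices in cyclic order. Each point $p$ of the class takes the next $\lambda-\lambda_p$ of them as non-neighbors. No new vertex is used more than $\lambda-1$ times. Moreover, $|Z|\le(8/\Delta+4\eta)n_0+O(\Delta^2)\le6\eta n_0$.

Finally, let $T\in\mathcal F$ and $v\notin T$. Then $v$ is a point. It has at least three non-neighbors in $Z\subseteq T$, and these are pairwise adjacent. Its other non-neighbors are points of other classes, so they are adjacent to these vertices of $Z$. Thus $T$ is anchored. □

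### 3.2 Line Systems with a Gap

We use two published results. Call a graph *$\delta$-far* if every 3-coloring leaves at least a $\delta$ fraction of its edges monochromatic.

- **Gap coloring [7].** For some $\delta>0$, a polynomial-time reduction maps satisfiable formulas to 3-colorable 5-regular graphs, and unsatisfiable formulas to $\delta$-far 5-regular graphs.
- **Parallel repetition [16].** If a two-prover game has value at most $1-\delta'$, then its $\ell$-fold repetition has value at most $\beta^\ell$. Here $\beta<1$ depends only on $\delta'$ and the numbers of possible answers.

**Lemma 4.** *Fix $\eta\in(0,1/10)$, $\varepsilon\in(0,1)$ and an integer $q\ge1$. There are constants $K$ and $\Delta\ge8/\eta$ for which each 5-regular graph $\Gamma$ has a class of* admissible *line systems, of polynomial size and recognizable in polynomial time, with the following properties.*

(a) *If $\Gamma$ is 3-colorable, the points of every admissible system split into $K$ classes without collinear pairs.*

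(b) *If $\Gamma$ is $\delta$-far, some admissible system on $N\ge|V(\Gamma)|$ points is $(\eta,\Delta)$-balanced, and each of its sets of at least $\varepsilon N/K$ points has more than $q$ points on some line.*

*Proof.* We use the coloring game of [7]. The first prover receives a uniform tuple $f$ of $\ell$ edges. Its answer $\varphi$ gives distinct colors to the two ends of each edge, so there are $6^\ell$ possible answers. The second prover receives a tuple $w$ consisting of a random end of each edge, and answers with $\sigma\in[3]^\ell$. They win if the answers agree on $w$.

For a $\delta$-far graph, the value at $\ell=1$ is at most $1-\delta/2$. Fix $\ell$ so that the value is at most $\varepsilon/(4q^2)$. Let $r$ be a sufficiently large constant, and put
$$B=r^2,\qquad M=r^5,\qquad K=6^\ell B,\qquad s=3^\ell B,\qquad m_0=|E(\Gamma)|^\ell M.$$

**Construction.** Start with the $N_0=Km_0$ points $(f,\varphi,b,i)$, where $b\in[B]$ and $i\in[M]$. There are two kinds of lines.

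- A *fixed line* consists of the $K$ points with given $f$ and $i$.
- The *bucket* $(w,\sigma,b)$ consists of the points with third coordinate $b$ for which $w$ is a tuple of ends of $f$ and $\varphi$ agrees with $\sigma$. It has $10^\ell M$ points, and the $s$ buckets at $w$ are disjoint. A *random line* is obtained by choosing $w$ uniformly, and then choosing one uniform point from each bucket at $w$, independently.

A line system on a subset of these points is *admissible* if it has at most $(1+r2^\ell)m_0$ lines, each contained in a fixed line or in a possible random line.

**Proof of (a).** Let $\chi$ be a proper 3-coloring. For each point there is a unique $\pi\in(S_3)^\ell$ such that, for all $j$, the answer $\varphi$ colors the $j$th edge by $\pi_j\circ\chi$. Put the point in class $(\pi,b)$. There are $K$ classes. A fixed line meets each class once. At a given $w$, the class of a point determines its bucket, so a random line meets each class at most once.

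**Proof of (b): large sets overfill a line.** Take all fixed lines and $r2^\ell m_0$ independent random lines. Fix a set $Y$ of $\lceil\varepsilon m_0/2\rceil$ points with at most $q$ points on each fixed line. Let $Y_f$ be its part with first coordinate $f$. Then $|Y_f|\le qM$ and $\mathbb E_f|Y_f|\ge\varepsilon M/2$.

For each $w$, let $\mu_1\ge\dots\ge\mu_s$ be the densities of $Y$ in the buckets at $w$. Call the first $q$ buckets *leading*, and put $\tau(w)=\sum_{j>q}\mu_j$. Since $\Gamma$ is 5-regular, the game's $w$ is uniform, and
$$\sum_j\mu_j=\frac{\mathbb E\bigl[\,|Y_f|\bigm|w\bigr]}{2^\ell M}.$$
This sum is always at most $q$, and its average is at least $2^{-\ell}\varepsilon/2$.

Consider the following strategy. The first prover answers according to a uniform point of $Y_f$, if there is one. The second answers according to a uniform leading bucket. If $a(f,w)$ points of $Y_f$ lie in leading buckets at $w$, they win with probability at least $a(f,w)/(q^2M)$. The bound on the value gives $\mathbb E\,a(f,w)\le\varepsilon M/4$. Therefore
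$$\mathbb E_w\sum_{j\le q}\mu_j=\frac{\mathbb E\,a(f,w)}{2^\ell M}\le\frac{2^{-\ell}\varepsilon}4,\qquad\text{and so}\qquad\mathbb E_w\tau(w)\ge\frac{2^{-\ell}\varepsilon}4.$$

Group the buckets at $w$ by their index modulo $q+1$. Since the densities are sorted, each group has total density at least $\tau(w)/(q+1)$, a number that is at most 1. A random line at $w$ therefore picks a point of $Y$ from a given group with probability at least $1-e^{-\tau(w)/(q+1)}\ge\tau(w)/(2q+2)$. The groups are independent. By Jensen's inequality, a random line has more than $q$ points of $Y$ with probability at least
$$\rho=\left(\frac{2^{-\ell}\varepsilon}{8q+8}\right)^{q+1}.$$

The number $\rho$ does not depend on $r$. There are at most $(eK)^{m_0}$ choices of $Y$. The probability that one of them has at most $q$ points on every line is thus at most $(eKe^{-\rho r})^{m_0}$. This is less than $1/2$ for large $r$.

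**Proof of (b): removing irregular points.** Put $\zeta=\eta/5$ and $\Delta=(1+\zeta)(K+rs)$. Delete each point that lies on more than $(1+\zeta)r$ random lines or shares two lines with another point. Discard empty lines. The result is an admissible line system with all loads at most $\Delta$.

Condition on a point $p$ lying on a specified line. The number of other random lines through $p$ is binomial with mean at most $r$. By Chebyshev's inequality, the first reason for deletion has probability $O(1/r)$. Now condition also on which random lines pass through $p$, and suppose there are at most $2r$ of them. They remain independent, and each contains any other specified point with probability at most $1/M$. So the second reason has probability at most $4r^2K/M=O(1/r)$. For large $r$, the point is deleted with probability at most $\zeta$.

Before deletion, the total load is $\sum_L|L|^2=(K+rs)N_0$. Deleting a point from $L$ lowers $|L|^2$ by at most $2|L|$. The expected loss is thus at most a $2\zeta$ fraction of the total. By Markov's inequality, with probability at least $1/2$ the remaining load is at least
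$$(1-4\zeta)(K+rs)N_0\ge(1-\eta)\Delta N_0.$$

Fix an outcome in which this holds and every set of $\lceil\varepsilon m_0/2\rceil$ points has more than $q$ points on some line. The average load is at least $(1-\eta)\Delta$. The number of remaining points is $N\ge(1-\eta)N_0\ge N_0/2$, so $\varepsilon N/K\ge\varepsilon m_0/2$. Finally,
$$\sum_L\log(|L|+1)\le(1+r2^\ell)m_0\log(K+1)=O\!\left(\frac{N\log r}{r}\right),$$
which is at most $\eta^2N$ for large $r$. □

### 3.3 Proof of Theorem 3.1

We may assume that $\alpha$ is rational. Put $\eta=\alpha/10$, and choose $q$ with $\log(q+1)/q\le\eta^2/2$. Apply Lemma 4 with parameters $\eta/2$, $\varepsilon=\eta^2$ and $q$ to obtain $K$ and $\Delta$. Set $c=2(\Delta+q)$.

Suppose that some pruning test has certificates of size at most $2^{(1-\alpha)n}$ for all but finitely many inputs with $k\le cn$. We give a polynomial-time verifier that accepts no witness for a 3-colorable $\Gamma$, and accepts some witness for every sufficiently large $\delta$-far $\Gamma$. By the gap coloring theorem, this implies NP = coNP.

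**Stacking a system.** Given an admissible system on a set $X$ of $N$ points, its *stack* has point set $P=X\times[q]$. Its lines are the horizontal lines $L\times\{i\}$ and the vertical lines $\{p\}\times[q]$. This is again a line system. Put
$$n_0=qN,\qquad h=\lceil\eta^2N/K\rceil.$$

**The verifier.** A witness consists of an admissible system, a padded graph $G$ for its stack together with $(x,\lambda)$, an instance $(S,C)$, an integer $t$, and a hint. The verifier checks that these objects are well formed, and sets $k=\overline d(T_0)+\lambda h$. It accepts if all of the following hold:

1. $(S,C)$ contains $T_0$, and $|C\setminus T_0|\ge\eta^2n_0$.
2. $t<|T_0|+h$.
3. The pruning test accepts $(G,k,S,C,t)$ with the hint.

**A 3-colorable graph has no accepted witness.** Suppose that it has one. The set $C\setminus T_0$ consists of points, and some layer $X\times\{i\}$ holds at least $\eta^2N$ of them. By Lemma 4(a), these include a set $I$ of $h$ points with no collinear pair.

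The set $T_0\cup I$ has $z_L\in\{0,1\}$ on every line. By Lemma 2, it has exactly $k$ missing edges. The same lemma shows that sets of equal size have at least $k$ missing edges, and larger sets have more. So $T_0\cup I$ is a best solution. It lies in $(S,C)$ and has more than $t$ vertices, which contradicts soundness.

**A large $\delta$-far graph has an accepted witness.** Take the system of Lemma 4(b). Stacking adds $q$ to each load, and the stack satisfies
$$\sum_L\log(|L|+1)\le\eta^2n_0/4+N\log(q+1)\le\eta^2n_0.$$
So the stack is $(\eta,\Delta+q)$-balanced. Lemma 3 gives a padded graph $G$ with $n\le(1+6\eta)n_0$, and a family $\mathcal F$. Each vertex has at most $2(\Delta+q)$ non-neighbors, and $\lambda h\le(\Delta+q)n$. Hence $k\le cn$.

We claim that $\kappa<|T_0|+h$. Otherwise there is a $k$-defective clique $T$ of size exactly $|T_0|+h$, and it attains equality in Lemma 2. Let $Y$ be the set of $p\in X$ with $z_{\{p\}\times[q]}(T)=1$. The vertical lines partition $P$, so $|Y|=h$. For each line $L$ of the original system, counting $L\times[q]$ in the two directions gives
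$$|Y\cap L|=\sum_{p\in L}z_{\{p\}\times[q]}(T)=\sum_{i=1}^q z_{L\times\{i\}}(T)\le q.$$
This contradicts Lemma 4(b) and proves the claim.

The members of $\mathcal F$ are anchored $k$-defective cliques, all of size $|T_0|$. By assumption, there is a certificate of size at most $2^{(1-\alpha)n}\le2^{(1-4\eta)n_0}$. One of its instances $(S,C)$ therefore contains at least $2^{3\eta n_0}$ members of $\mathcal F$.

Each such member $T$ is determined by $C\setminus T$, which is a subset of $P$ of the fixed size $u=|S\cup C|-|T_0|$. The binary entropy of $\eta^2$ is at most $2\eta$. So $u<\eta^2n_0$ would allow at most $2^{2\eta n_0}$ members, and we conclude that $u\ge\eta^2n_0$.

Replace $x$ by $T\cap P$ for one of these members. This changes none of $(y_L)$, $G$, $|T_0|$ and $k$. Condition 1 now holds. Conditions 2 and 3 hold for some $t$ and hint, because the instance is closed and $\kappa<|T_0|+h$. □

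**Remark.** The assumption cannot be weakened. If NP = coNP, the statement $\kappa\le t$ has polynomial-size proofs. A test that checks these proofs closes $(\emptyset,V)$, which gives a certificate of size 1.

## 4 An Unconditional Lower Bound for Color-Based Pruning

MDC bounds an instance using one coloring of its candidates, and BBRes uses two. We allow any fixed number.

**Definition 5 ($j$-color test).** Given $j$ proper colorings of the subgraph induced by $C$, a missing edge is *seen* if it has an end in $S$, or if its ends share a color in some coloring. The $j$-color test closes $(S,C)$ if, for some choice of colorings, every set in the instance with more than $\kappa$ vertices has more than $k$ seen missing edges.

For $j=1$ this is the bound in Lemma 8 of [5], with the best possible coloring. For larger $j$ we do not require the test to be efficient.

Here we can also allow every rule that is justified by exchanging one vertex. A maximum $k$-defective clique is *isolated* if no such exchange gives another $k$-defective clique. A *weak certificate* is a family of closed instances that together contain all isolated maximum $k$-defective cliques.

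**Theorem 4.1.** *Let $j\ge1$ and $r=j+1$. Let $D\ge2r$ be even, let $n$ be a multiple of $D^r$, and put $k=rn(D-2)/8$. There is an $n$-vertex graph on which every certificate and every weak certificate for the $j$-color test has size at least*
$$2^{\,n-3rn(\log D)/D}.$$

*Proof.* Take $n/D^r$ disjoint grids $[D]^r$. Two vertices are non-adjacent exactly when they lie on a common axis-parallel line. There are $R=rn/D$ lines. Let $\mathcal F$ be the family of sets with exactly $D/2$ vertices on each line.

**The maximum solutions.** By strict convexity, a set of size $n/2$ has at least $R\binom{D/2}{2}=k$ missing edges, with equality exactly on $\mathcal F$. Adding a vertex to a member of $\mathcal F$ adds $rD/2$ missing edges. Hence $\kappa=n/2$, and $\mathcal F$ is the family of maximum $k$-defective cliques.

Let $T,T'\in\mathcal F$ and $v\in T'\setminus T$. Each of the $r$ lines through $v$ holds a vertex of $T\setminus T'$, so all members are isolated. The non-neighbors in $T$ of any vertex outside $T$ induce a complete $r$-partite graph with parts of size $D/2\ge2$, so all members are anchored. Both kinds of certificate must therefore cover $\mathcal F$.

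**Counting them.** These balanced arrays were studied in [11]; we include a short count. Let $N_i$ be the number of subsets of $[D]^i\times[D/2]^{r-i}$ with $D/2$ vertices on each line in the first $i$ directions. Let $v_i$ be the volume of this box, so $N_0=2^{v_0}$.

Classify these subsets by their line sums in direction $i+1$. There are at most $D^{2v_i/D}$ classes. Given two subsets in one class, place the first beside the complement of the second. The result is counted by $N_{i+1}$. By Cauchy–Schwarz, $N_{i+1}\ge N_i^2D^{-2v_i/D}$. Thus $(\log N_i)/v_i$ drops by at most $(\log D)/D$ at each step. Multiplying over the grids gives $|\mathcal F|\ge2^nD^{-R}$.

**A closed instance contains few of them.** Let a closed instance $(S,C)$ contain at least two members of $\mathcal F$. Let $T$ be any one of them, and put $A=T\cap C$. There is a vertex $v\in C\setminus T$. The set $T\cup\{v\}$ has $k+rD/2$ missing edges, so fewer than $rD/2$ of them are unseen.

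Every color class lies on one line. Since $r>j$, each $u\in A$ has a line on which no other vertex shares a color with $u$. At most $R$ vertices $u$ are the only element of $A$ on their chosen line. Each of the others is an end of an unseen missing edge inside $A$. Therefore $(|A|-R)/2<rD/2$, which gives $|A|<2R$.

The set $A$ determines $T$. So the instance contains at most $(en/2R)^{2R}\le D^{2R}$ members of $\mathcal F$. Dividing $|\mathcal F|$ by this number proves the theorem. □

**Example 1.** Take $j=1$ and $D\ge6$, so that $k\ge n$. The degree, core, color-count, distance and common-neighbor reductions of MDC are then inactive. By Lemma 1, MDC makes at least $2^{n-6n(\log D)/D}$ recursive calls, whatever its pivots and initial solution. For $D=1024$ this exceeds $1.92^n$, with $k<256n$. Taking $n=D^2$ reaches $k\approx n^{3/2}/4$.

## 5 Matching Upper Bounds

**Theorem 5.1.** *Let $G$ be any graph. Put $\Delta=\max\{2^{24},\lceil32k/n\rceil\}$ and $g=\lfloor(\log\Delta)/8\rfloor$.*

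(a) *The 1-color test has a certificate of size at most $2^{n-n/(2\Delta)}$.*

(b) *It has a weak certificate of size at most $(n+1)2^{n-gn/(192\Delta)}$.*

*Each can be generated, and a maximum $k$-defective clique found, in polynomial space and in time within a polynomial factor of the stated bound. The polynomials do not depend on $k$.*

*Proof.* Let $H$ be the complement of $G$. Greedily choose an edge-maximal subgraph $H'$ of $H$ with maximum degree at most $\Delta$.

Suppose first that at least $n/2$ vertices have degree $\Delta$ in $H'$. A uniform vertex set spans at least $\Delta n/16$ edges of $H'$ in expectation, whereas $k\le\Delta n/32$. Each vertex affects this count by at most $\Delta$. By McDiarmid's inequality, there are at most $2^ne^{-n/512}$ $k$-defective cliques. Backtracking lists them all, and the instances $(T,\emptyset)$ prove both parts.

Otherwise, more than $n/2$ vertices have degree below $\Delta$ in $H'$. Let $V'$ be the set of these vertices. By maximality, $H[V']$ has maximum degree below $\Delta$.

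**Proof of (a).** Greedily find a clique $W\subseteq V'$ of $G$ with $|W|\ge n/(2\Delta)$. Use the instances $(S,W)$ for all $S\subseteq V\setminus W$. Every missing edge in such an instance is seen, so it is closed. It is solved by adding vertices of $W$ in increasing order of $\overline d_v(S)$.

**Proof of (b): choosing the last vertices.** If at least $n/4$ vertices have degree at most $\sqrt\Delta$ in $H[V']$, the same argument applies with $|W|\ge n/(8\sqrt\Delta)$, which suffices. So assume that at least $n/4$ vertices have larger degree. The rest of the proof follows the anti-concentration approach of [11].

For a set $W$, let $Y(W)$ consist of the vertices outside $W$ with at most $g$ $H$-neighbors in $W$. Call $W$ *good* if each of its vertices has at most $g$ $H$-neighbors in $W$ and at least $\sqrt\Delta/2$ in $Y(W)$. Subsets of good sets are good.

Sample each vertex of degree above $\sqrt\Delta$ in $H[V']$ with probability $g/(16\Delta)$. Call a vertex of $V'$ *spoiled* if it is sampled or has more than $g$ sampled $H$-neighbors. Conditioned on $v$ being sampled, Markov's inequality gives three bounds:

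- $v$ has more than $g$ sampled $H$-neighbors with probability at most $1/16$.
- A given $H$-neighbor of $v$ in $V'$ is spoiled with probability at most $1/8$.
- More than half of these neighbors are spoiled with probability at most $1/4$.

The sampled vertices that avoid the first and third events form a good set. Its expected size is at least $gn/(128\Delta)$. So there is a good set $W$ of size $\lceil gn/(128\Delta)\rceil$. Exhaustive search finds it in time $2^{n/2}n^{O(1)}$.

**Proof of (b): the search.** For each $\theta\in\{0,\dots,n\}$ and each $S\subseteq V\setminus W$, classify the vertices $v\in W$ as follows. Include $v$ if $\overline d_v(S)<\theta-g$, exclude it if $\overline d_v(S)>\theta$, and otherwise branch on it. Record $(T,\emptyset)$ for each resulting $k$-defective clique $T$.

Let $T$ be a best solution or an isolated maximum $k$-defective clique. Put $\theta=\max_{u\in T}\overline d_u(T)$. No exchange lowers $\overline d(T)$, so $\overline d_v(T)\ge\theta$ for every $v\notin T$. For $S=T\setminus W$ and $v\in W$, we have $\overline d_v(S)\le\overline d_v(T)\le\overline d_v(S)+g$. Hence $T$ is recorded.

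To count the branches, fix $\theta$ and choose $S$ uniformly. Condition on its part outside $Y(W)$. Let $f_v=2$ if the search branches on $v$, and $f_v=1$ otherwise. A sum of $a$ fair bits takes each value with probability at most $a^{-1/2}$. Since $g\ge3$ and $\Delta^{1/4}\ge4^g$,
$$\Pr[f_v=2]\le\sqrt2\,(g+1)\Delta^{-1/4}\le2^{-g}.$$

Finner's inequality [9] states that $\mathbb E\prod_vf_v\le\prod_v(\mathbb Ef_v^g)^{1/g}$ for nonnegative functions of independent variables, provided that each variable affects at most $g$ functions. This holds here by the definition of $Y(W)$. Thus $\mathbb E\prod_vf_v\le2^{|W|/g}$, and the number of branches is at most $(n+1)2^{n-2|W|/3}$. □

**Corollary 5.2.** *Consider the inputs with $k\le k(n)$. If $k(n)=O(n)$, the 1-color test has certificates of size at most $(2-\varepsilon)^n$ for some $\varepsilon>0$. If $k(n)/n\to\infty$ and NP ≠ coNP, no pruning test has certificates of size $(2-\varepsilon)^nn^{O(1)}$ on all these inputs, for any $\varepsilon>0$.*

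*Proof.* The first statement is Theorem 5.1(a). For the second, apply Theorem 3.1 with $2^{1-\alpha}>2-\varepsilon$. □

In particular, suppose that a search in our model runs in time $n^{O(1)}\gamma_k^n$, with a polynomial independent of $k$. Then $\sup_k\gamma_k\ge2$ unless NP = coNP.

## 6 Related Works

**Lower bounds for branching.** Exponential lower bounds are known for recursive proofs of the stability number [4] and for branch-and-bound with linear programming bounds [6]. Pudlák and Impagliazzo [15] showed that the base of DPLL tends to 2 as the clause width grows. Each of these results fixes the way in which leaves are refuted. Trees whose leaves lie in a tractable class are studied as backdoor trees [17]. To our knowledge, Theorem 3.1 is the first lower bound for defective clique search that holds for every polynomial-time bound. Lemma 4(a) covers all answers by permuted colorings, an idea taken from [7, 8].

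**Local optima and exact algorithms.** Hastings [11] is the closest earlier work to Secs. 4 and 5. He bounded the number of local optima of Max 2-SAT, and used balanced grids to construct many well-separated ones. Sec. 4 adds the analysis of color-based pruning on these grids. Savings of order $n\log\Delta/\Delta$ are known for Max 2-SAT of degree $\Delta$ [10, 11], and Kutzkov [12] treats several dense classes. Theorem 5.1 has no degree assumption, because its first step trades degree against the budget $k$. Container algorithms [21] use a related dichotomy.

**Other methods.** Our lower bounds concern a style of algorithm. Williams's matrix multiplication method [18] gives a base below 2 for all $k$, using exponential space. A recent preprint [14] claims to refute the Exponential Time Hypothesis. None of our results assumes that hypothesis.

## 7 Conclusion

Assuming NP ≠ coNP, branching with MDC's rules and arbitrary polynomial-time pruning can achieve a base below 2 for linear $k$, and cannot for superlinear $k$. With the 1-color test and single-vertex exchanges, the best worst-case saving in the exponent is $\Theta(n\log d/d)$ for the parameters of Theorem 4.1. We do not know whether the same quantitative limit holds for every pruning test, or what the best saving is when $k$ exceeds order $n^{3/2}$. It is also open whether Theorem 3.1 extends to all tie-breaking exchange rules.
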